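# Teacher Order in Off- vs On-Policy Distillation: The Price of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Di et al. (2026) prove logarithmic regret for learning the forward-KL aggregate of several teachers off-policy, and their reverse-KL aggregate on-policy. Their teachers are drawn i.i.d. We determine how far these guarantees extend when teachers come and go and the student must track the aggregate of those seen so far. The forward guarantee extends to every order. The reverse guarantee does not survive a single switch.

Consider $S$ contexts, $K$ responses of length $H$ over a fixed vocabulary, token log-ratios bounded by $B$, and $T\le e^{BH/10}$ rounds. Any algorithm with regret $R$ for i.i.d. teachers has regret $\Omega(T\min\{1,B^3HSK/R\})$ on a two-phase schedule. We give an algorithm that matches this trade-off, so the minimax regret is $\Theta(\sqrt{B^3HSKT})$ once $T\ge B^3HSK$. For teachers from a finite class, we also find the exact exponent of the query complexity under every order. One pass over $I$ teachers can require $2^{\Omega(I)}$ queries where two passes require only $O(I^3)$.

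## 1 Introduction

Multi-teacher distillation merges several models into one student. The student can be trained on teacher rollouts, as in supervised fine-tuning (SFT), or on its own rollouts scored by a teacher, as in on-policy distillation (OPD) (Agarwal et al., 2024). Di et al. (2026) associate these protocols with two targets. SFT learns the arithmetic mixture of the teachers, which minimizes average forward KL. OPD learns their normalized geometric mean, which minimizes average reverse KL. They prove logarithmic regret for both and identify cases where the geometric mean better retains an expert's knowledge.

Their motivation is forgetting, but their protocol draws a fresh uniform teacher in every round. No teacher ever leaves, so anything the student misses can be learned later. In continual training, teachers arrive in phases and earlier ones become unavailable. We therefore ask: *How much of the logarithmic guarantee remains when the teachers really are sequential?*

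We let the teacher distribution vary with time and compare the student with the aggregate of the teachers seen so far. For i.i.d. teachers this is exactly the regret of Di et al. Our results are as follows.

- **Forward KL is insensitive to order.** Off-policy distillation has regret $O(SK\log T)$ under every schedule (Theorem 4.1).

- **Reverse KL obeys a sharp trade-off.** Regret $R$ for i.i.d. teachers forces regret $\Omega(T\min\{1,B^3HSK/R\})$ after one switch, even with full logits and access to teacher rollouts (Theorem 5.3). We match this bound (Theorem 5.2). In particular, *every* algorithm with the on-policy guarantee of Di et al. has nearly linear regret on some two-phase schedule.

- **With function approximation, order determines the exponent.** Suppose $k$ of the $I$ teachers have appeared when the first one leaves for good. Learning the reverse target to accuracy $\varepsilon$ takes $\varepsilon^{-I/k}$ queries, up to logarithmic factors, for fixed $I$ and constant teacher agreement. For the forward target, exponent one always suffices (Theorem 6.1).

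**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta(\mathcal S)$ for the distributions on $\mathcal S$, and $\langle\pi,f\rangle=\sum_y\pi(y)f(y)$. Total variation distance is $\mathrm{TV}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 2 Related Work

**Theory of on-policy distillation.** The closest work is Di et al. (2026), whose tabular bounds are $O(SK\log T)$ off-policy and $\widetilde O(B^2H^2SK\log T)$ on-policy. Liu et al. (2026) give minimax guarantees for reverse-KL distillation from one fixed teacher. Yao et al. (2026) prove a lower bound from unobserved prefixes under a fixed sampling policy. Our learner chooses its rollouts adaptively, and its own regret guarantee is what keeps the prefixes unobserved. Ji et al. (2026) give nearly tight regret bounds for stationary KL-regularized bandits. None of these results concerns the order of teachers.

**Continual distillation.** Shenfeld et al. (2026) report that on-policy self-distillation forgets less than SFT, while Wang et al. (2026) identify limits of this effect. Michel et al. (2026) study teachers available one at a time. Qiu (2026) finds experimentally that sequential OPD without replay falls behind joint OPD. Chen et al. (2022) prove memory lower bounds for continual PAC learning and show that extra passes help. Our lower bounds allow unlimited memory and computation.

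**Relevant bandit and communication theory.** Trade-offs between stationary regret and a second goal are known for switching bandits (Garivier and Moulines, 2011) and for inference (Simchi-Levi and Wang, 2023). Hiding information in an early phase also underlies the lower bound of Abbasi-Yadkori et al. (2018) for best-arm identification. We use this idea with Assouad's method (Tsybakov, 2009), and we suppress a branch of the response tree through the continuation effect observed by Di et al.

Our algorithm combines the importance weights of EXP3 (Auer et al., 2002) with the $1/t$ learning rate for strongly convex losses (Shalev-Shwartz and Kakade, 2008). The exponent in Theorem 6.1 has the same origin as the one-way communication cost $\varepsilon^{-\max\{2,p\}}$ of $\ell_p$ inner products (Andoni et al., 2023). They count bits for two parties. We count queries, for a small hypothesis class and any order of $I$ teachers.

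## 3 Preliminaries

There are $S$ contexts $x\in\mathcal X$ and $A\ge2$ tokens $a\in\mathcal A$. The response space $\mathcal Y=\mathcal A^H$ has size $K=A^H$ and uniform distribution $U$. Each teacher $i$ in a finite set $\mathcal I$ has a context distribution $\rho_i$ and an autoregressive policy $p_i$. For a prefix $u$, $\pi(u|x)$ is its marginal probability under $\pi$.

A *schedule* is a sequence $q_1,\dots,q_T\in\Delta(\mathcal I)$ fixed in advance. The learner knows neither the teachers nor the schedule. In round $t$ it chooses a policy $\pi_t$. A latent teacher $i_t\sim q_t$ and a context $x_t\sim\rho_{i_t}$ are then drawn independently of the past. The learner sees $x_t$ and one rollout:

- (Off-policy) It observes $y_t\sim p_{i_t}(\cdot|x_t)$.
- (On-policy) It draws $y_t\sim\pi_t(\cdot|x_t)$ and observes the teacher's log-probability of each token of $y_t$.

This is batch size $m=1$. The upper bounds extend to larger batches by discarding rollouts, and Remark C.1 extends the lower bound.

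Define the expected number of visits to $x$ and the teacher weights by

$$
\Lambda_t(x)=\sum_{s\le t}\sum_i q_s(i)\rho_i(x),\qquad
w_{t,i}(x)=\frac{\sum_{s\le t}q_s(i)\rho_i(x)}{\Lambda_t(x)}.
$$

The *running target* $\pi_t^*$ minimizes $\sum_iw_{t,i}(x)D(\pi(\cdot|x)\|p_i(\cdot|x))$ whenever $\Lambda_t(x)>0$. Off-policy we use forward KL, $D(\pi\|p)=\mathrm{KL}(p\|\pi)$. On-policy we use reverse KL, $D(\pi\|p)=\mathrm{KL}(\pi\|p)$. As in Di et al. (2026, Sections 4 and 5), the respective minimizers are

$$
\pi_t^*(y|x)=\sum_iw_{t,i}(x)p_i(y|x),\qquad
\pi_t^*(y|x)\propto\prod_ip_i(y|x)^{w_{t,i}(x)}.
$$

**Regret.** The student is evaluated against all teachers and contexts scheduled so far:

$$
\operatorname{Regret}(T)=\sum_{t=1}^T\sum_x\frac{\Lambda_t(x)}{t}\,
D\big(\pi_t(\cdot|x)\,\|\,\pi_t^*(\cdot|x)\big).
$$

Under the *uniform schedule*, where every $q_t$ is uniform on $\mathcal I$, neither $\Lambda_t/t$ nor $\pi_t^*$ depends on $t$. The definition then coincides with that of Di et al.

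## 4 Forward KL & Arbitrary Schedules

### 4.1 Algorithm Design

Let $N_t(x,y)$ count the rounds $s<t$ with $(x_s,y_s)=(x,y)$, and let $N_t(x)=\sum_yN_t(x,y)$. We use Laplace's rule,

$$
\pi_t(y|x)=\frac{N_t(x,y)+1}{N_t(x)+K}.\tag{1}
$$

### 4.2 Theoretical Guarantees

**Theorem 4.1.** *Under the off-policy protocol and any schedule, (1) satisfies*

$$
\mathbb E[\operatorname{Regret}(T)]\le3SK(1+\log T).
$$

The proof is in Appendix A. A teacher contributes to the mixture only where it puts probability, so its own rollouts collect what will later be needed. In a geometric mean, a teacher's preferences can matter greatly on responses that were negligible while it was available.

## 5 Reverse KL & Arbitrary Schedules

### 5.1 Algorithm Design

We use the bounded-ratio assumption of Di et al. with a uniform reference policy.

**Assumption 5.1.** For a known $B>0$, $|\log(A\,p_i(a|x,u))|\le B$ for all $i,x,u,a$.

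For a nonempty prefix $v=(u,a)$, define the token loss

$$
c_t(v)=B-\log\big(A\,p_{i_t}(a|x_t,u)\big)\in[0,2B].
$$

The response loss and its importance-weighted estimate are

$$
\ell_t(y)=\sum_{h=1}^Hc_t(y_{\le h}),\qquad
\hat\ell_t(y)=\sum_{h=1}^H\frac{\mathbf 1(y_{t,\le h}=y_{\le h})}{\pi_t(y_{\le h}|x_t)}\,c_t(y_{\le h}).\tag{2}
$$

**Algorithm 1 (Importance-Weighted Reverse KL).** The input is a nonincreasing sequence $\gamma_t\in(0,1/2]$. In round $t$:

1. For every $x$, set
$$
\tilde\pi_t(y|x)\propto\exp\Big(-\frac{\sum_{s<t}\mathbf 1(x_s=x)\hat\ell_s(y)}{N_t(x)+1}\Big).
$$
2. Play $\pi_t=(1-\gamma_t)\tilde\pi_t+\gamma_tU$.
3. Observe the on-policy feedback and form $\hat\ell_t$ by (2).

### 5.2 Theoretical Guarantees

**Theorem 5.2 (Upper bound).** *Let Assumption 5.1 hold, let $T\ge2$, and let $R\ge B^2SK\log T$. With $\gamma_t=\min\{1/2,\,R/(BH\sqrt{tT})\}$, Algorithm 1 satisfies*

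$$
\mathbb E[\operatorname{Regret}(T)]\lesssim
\begin{cases}
R&\text{under every constant schedule},\\
R+B^3HSKT/R&\text{under every schedule}.
\end{cases}
$$

Our main result is that this trade-off is unavoidable.

**Theorem 5.3 (Lower bound).** *Let $A$ be even, $H\ge10$, $B\ge6$, and $20\le T\le e^{BH/10}$. Suppose an on-policy algorithm has expected regret at most $R$ on every instance satisfying Assumption 5.1 under the uniform schedule. Then there is an instance satisfying Assumption 5.1, with six distinct teacher policies and a schedule that changes once, on which*

$$
\mathbb E[\operatorname{Regret}(T)]\gtrsim T\min\Big\{1,\frac{B^3HSK}{AR}\Big\}.
$$

*This holds even if the learner sees full logits at each visited prefix, may replace its rollout by a teacher rollout in any round, and is told of the switch and the new teachers when the switch occurs.*

The proofs are in Appendices B and C. In the hard instance, the early teachers disagree at every step along one branch, so their geometric mean gives it probability $e^{-\Omega(BH)}$. A student with small regret must avoid that branch. The late teachers disagree along the other branch, which moves the target onto the avoided one. The target's last token there is determined by the early teachers, who are now gone.

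**Corollary 5.4.** *Fix an even $A$. Let $H\ge10$, $B\ge6$, and $C:=B^3HSK\le T\le e^{BH/10}$. The following hold under Assumption 5.1, with constants depending only on $A$.*

1. *The minimax expected regret over all schedules is $\Theta(\sqrt{CT})$.*
2. *For $C\le R\le\sqrt{CT}$, the best worst-case regret compatible with regret $O(R)$ under the uniform schedule is $\Theta(CT/R)$.*
3. *Regret $O(C)$ under the uniform schedule forces regret $\Omega(T)$ after one switch.*

*Proof.* Since $\log T\le BH$, every $R\ge C$ is admissible in Theorem 5.2. Parts 2 and 3 follow from the two theorems. For part 1, take $R=\sqrt{CT}$ in Theorem 5.2. Conversely, by Theorem 5.3, the worst-case regret $R$ of any algorithm satisfies $R\gtrsim T\min\{1,C/(AR)\}$. ∎

**Remark 5.5.** An expected regret of $\widetilde O(B^2H^2SK\log T)$, the rate of Di et al., forces regret $\widetilde\Omega(T/(AH))$ after one switch, where $\widetilde\Omega$ also hides powers of $\log T$. This does not require $B$ to grow. For $A=2$ and $B=100$, the theorem covers all $20\le T\le K^{14}$. Some restriction of the form $T\le e^{O(BH)}$ is necessary in this regime, as Remark B.2 shows.

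## 6 Comparison of Teacher Orders with Function Approximation

In Section 5, the obstacle is the cost of exploration. We now make exploration free and show that order still matters when the response space is too large to enumerate.

Consider one context and $I\ge2$ equally weighted teachers from a known finite class $\Pi$. Training follows a known sequence of stages. Each stage gives access to one named teacher, and every teacher has at least one stage. A *query* submits any response or requests a teacher rollout. It returns the teacher's full next-token distributions along that response. Queries may be adaptive.

A teacher *retires* at the end of its last stage. Let $k$ be the number of distinct teachers that have appeared by the first retirement. One pass has $k=1$, and two full passes have $k=I$.

Write $G(y)=\prod_ip_i(y)^{1/I}$ and $Z=\sum_yG(y)$. The normalizer $Z\le1$ measures how much the teachers agree. The targets are $\pi_{\mathrm F}^*=I^{-1}\sum_ip_i$ and $\pi_{\mathrm R}^*=G/Z$. To *learn* a target is to output a distribution within total variation $\varepsilon$ of it with probability at least $2/3$.

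**Theorem 6.1.** *Fix any sequence of stages, $0<\zeta\le1/2$, and $0<\varepsilon\le1/16$.*

1. *The forward target can be learned with $O(I\varepsilon^{-1}\log(3I|\Pi|))$ queries.*
2. *If $Z\ge\zeta$, the reverse target can be learned with $O\big(I^2(\zeta\varepsilon)^{-I/k}\log(3|\Pi|)\big)$ queries.*
3. *There is a class with $A=3$ and $H,\log|\Pi|=O\big(\frac Ik\log\frac1{\zeta\varepsilon}\big)$ for which learning the reverse target under the promise $Z\ge\zeta$ requires at least $\frac16(16\zeta\varepsilon)^{-I/k}$ queries.*

The proof is in Appendix D.

**Remark 6.2.** Take $\zeta=1/2$ and $\varepsilon=1/16$. Part 3 gives a class with $\log|\Pi|=O(I)$ on which one pass needs $2^I/6$ queries. On the same class, two passes need $O(I^3)$ queries, and the forward target needs $O(I^2)$ in a single pass. The separation holds although all teachers in the hard instances put half their mass on one common response.

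## 7 Conclusion

The two logarithmic guarantees of Di et al. behave differently once teachers can leave. The forward guarantee holds under every order. The reverse guarantee is incompatible with tracking the aggregate through one switch, and we determined the optimal compromise. With function approximation, the exponent is set by the fraction of teachers met before the first retirement. In both cases the student loses information that it did not collect in time, so storing old data cannot repair the loss.

Our regret bounds are in expectation, and the on-policy upper bound uses a uniform reference. The trade-off leaves a gap of a factor $A$. The sharp rates for large batches and for $T>e^{BH/10}$ remain open.

## Appendix A. Proof of Theorem 4.1

**Lemma A.1.** *If $N$ is a sum of independent Bernoulli variables with mean $\mu$, then $\mathbb E[1/(N+1)]\le\min\{1,1/\mu\}\le2/(\mu+1)$.*

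*Proof.* We have $\mathbb E[1/(N+1)]=\int_0^1\mathbb E[z^N]\,dz\le\int_0^1e^{-\mu(1-z)}dz$. ∎

Fix $t$ and $x$ with $\Lambda:=\Lambda_t(x)>0$, and drop both from the notation. Put

$$
\Lambda(y):=\Lambda\pi^*(y)=\sum_{s\le t}\mathbb P(x_s=x,\,y_s=y).
$$

Off-policy rounds are independent. Moreover, $\Lambda(y)\le\mathbb EN(y)+1$ and $\mathbb EN\le\Lambda$. For $\Lambda(y)>0$, Lemma A.1 gives

$$
\mathbb E\frac{\Lambda(y)}{N(y)+1}\le1+\mathbb E\frac1{N(y)+1}\le1+\frac2{\Lambda(y)}.
$$

Using $\log z\le z-1$, we obtain

$$
\mathbb E\,\mathrm{KL}(\pi^*\|\pi_t)
=\sum_{y:\pi^*(y)>0}\pi^*(y)\,\mathbb E\Big[\log\frac{\Lambda(y)}{N(y)+1}+\log\frac{N+K}{\Lambda}\Big]
\le\frac{2K}\Lambda+\frac K\Lambda.
$$

Multiplying by $\Lambda/t$ and summing over $x$ and $t$ proves the theorem. ∎

## Appendix B. Proof of Theorem 5.2

Let $\Gamma=48B^2K$. Since $A\ge2$,

$$
\Big(\sum_{h=1}^HA^{h/2}\Big)^2\le\frac{K}{(1-2^{-1/2})^2}\le12K.\tag{3}
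$$

**Lemma B.1.** *Conditionally on the past and on $(i_t,x_t)$,*

$$
\mathbb E\hat\ell_t(y)=\ell_t(y),\qquad
\mathbb E\hat\ell_t(y)^2\le\Gamma/\gamma_t,\qquad
\mathbb E\langle\tilde\pi_t(\cdot|x_t),\hat\ell_t^2\rangle\le2\Gamma.
$$

*Proof.* Unbiasedness is immediate from (2). The $h$-th summand of $\hat\ell_t(y)$ has second moment at most $4B^2/\pi_t(y_{\le h}|x_t)$. This is at most $4B^2A^h/\gamma_t$, because $\pi_t\ge\gamma_tU$. Its average over $y\sim\tilde\pi_t$ is at most $8B^2A^h$, because $\pi_t\ge\tilde\pi_t/2$. In each case, apply Minkowski's inequality and (3). ∎

**Cost of exploration.** Fix $t$ and $x$ with $\Lambda:=\Lambda_t(x)>0$, and suppress $x$. Define

$$
\xi_s=\mathbf 1(x_s=x),\qquad r_s=\mathbb E\xi_s,\qquad
m_s=\mathbb E[\ell_s\mid x_s=x],\qquad f=\frac1\Lambda\sum_{s\le t}r_sm_s,
$$

with $m_s=0$ if $r_s=0$. Then $\pi_t^*\propto e^{-f}$ and $0\le f\le2BH$, so $\pi_t^*\ge e^{-2BH}U$. By convexity,

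$$
\mathrm{KL}(\pi_t\|\pi_t^*)\le\mathrm{KL}(\tilde\pi_t\|\pi_t^*)+2BH\gamma_t.
$$

Since $2BH\sum_t\gamma_t\le4R$, it remains to bound the regret of $\tilde\pi_t$.

Below we condition on the whole context sequence $x_{1:T}$. The pairs $(i_s,x_s)$ are independent across rounds and unaffected by the learner. Hence, given $x_{1:T}$ and the history before round $s$, the estimate $\hat\ell_s$ has mean $m_s$ whenever $\xi_s=1$. The second-moment bounds of Lemma B.1 also remain valid.

**Arbitrary schedules.** Let $n=N_t(x)+1$. Then $\tilde\pi_t\propto\pi_t^*e^{b+W}$, where

$$
b=f-\frac1n\sum_{s<t}\xi_sm_s,\qquad W=\frac1n\sum_{s<t}\xi_s(m_s-\hat\ell_s).
$$

The function $\psi(\theta)=\log\langle\pi_t^*,e^{\theta(b+W)}\rangle$ is convex and vanishes at zero. Therefore

$$
\mathrm{KL}(\tilde\pi_t\|\pi_t^*)=\psi'(1)-\psi(1)\le\psi(2)-2\psi(1)\le\psi(2)-2\langle\pi_t^*,b+W\rangle.\tag{4}
$$

Given $x_{1:T}$, both $n$ and $b$ are fixed and $W$ has mean zero. Since $\hat\ell_s\ge0$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, each round $s<t$ with $\xi_s=1$ satisfies

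$$
\mathbb E\big[e^{2(m_s(y)-\hat\ell_s(y))/n}\,\big|\,x_{1:T},\text{past}\big]\le e^{2\Gamma/(n^2\gamma_s)}.
$$

Iterating and using $\gamma_s\ge\gamma_t$ gives $\mathbb E[e^{2W(y)}\mid x_{1:T}]\le e^{2\Gamma/(n\gamma_t)}$. Applying Jensen's inequality to (4), and then Hoeffding's lemma, yields

$$
\begin{aligned}
\mathbb E[\mathrm{KL}(\tilde\pi_t\|\pi_t^*)\mid x_{1:T}]
&\le\log\langle\pi_t^*,e^{2b}\rangle-2\langle\pi_t^*,b\rangle+\frac{2\Gamma}{n\gamma_t}\\
&\le2\|b\|_\infty^2+\frac{2\Gamma}{n\gamma_t}.
\end{aligned}\tag{5}
$$

To bound $b$, define $m_s^\circ(v)$, $f^\circ(v)$ and $b^\circ(v)$ as above, with $c_s(v)$ in place of $\ell_s(y)$. Then $b(y)=\sum_hb^\circ(y_{\le h})$ and $|b^\circ|\le2B$. Because $\sum_{s\le t}r_s(f^\circ-m_s^\circ)=0$,

$$
nb^\circ=(1-r_t)f^\circ+r_tm_t^\circ+\sum_{s<t}(\xi_s-r_s)(f^\circ-m_s^\circ).
$$

It follows that $\mathbb E[(nb^\circ(v))^2]\le4B^2(1+\Lambda)$. Also $\mathbb En\ge\Lambda$ and $\operatorname{Var}(n)\le\Lambda$, so Chebyshev's inequality gives $\mathbb P(n<\Lambda/2)\le4/\Lambda$. For $\Lambda\ge1$, splitting on this event shows

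$$
\mathbb E[b^\circ(v)^2]\le\frac{16B^2(1+\Lambda)}{\Lambda^2}+\frac{16B^2}\Lambda\le\frac{48B^2}\Lambda.
$$

The final bound is trivial for $\Lambda<1$. Now

$$
\|b\|_\infty\le\sum_h\Big(\sum_{v\in\mathcal A^h}b^\circ(v)^2\Big)^{1/2},
$$

so Minkowski's inequality and (3) give $\mathbb E\|b\|_\infty^2\le12\Gamma/\Lambda$. Lemma A.1 gives $\mathbb E[1/n]\le2/\Lambda$. Substituting into (5) and using $\gamma_t\le1/2$,

$$
\mathbb E\,\mathrm{KL}(\tilde\pi_t\|\pi_t^*)\le\frac{16\Gamma}{\Lambda\gamma_t}.\tag{6}
$$

The expected regret of $\tilde\pi_t$ is therefore at most

$$
16S\Gamma\sum_{t=1}^T\frac1{t\gamma_t}
\le32S\Gamma\Big(1+\log T+\frac{BHT}R\Big)\lesssim R+\frac{B^3HSKT}R.
$$

**Constant schedules.** Here $m_s=f$ and $\pi_t^*=\pi^*$ for all $s$ and $t$. The context $x_t$ has law $\Lambda_t/t$ and is independent of $\tilde\pi_t$. It therefore suffices to bound $\mathbb E\sum_t\mathrm{KL}(\tilde\pi_t(\cdot|x_t)\|\pi^*(\cdot|x_t))$. We use the standard exponential-weights potential.

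Condition on $x_{1:T}$, fix $x$, and re-index the visits to $x$ by $n=1,\dots,N$. Put $\Phi(\pi)=\mathrm{KL}(\pi\|U)$, $L_n=\sum_{j\le n}\hat\ell_j$, and

$$
F_n(L)=\min_\pi\{\langle\pi,L\rangle+n\Phi(\pi)\}.
$$

For $n\ge1$ this equals $-n\log\langle U,e^{-L/n}\rangle$. The policy $\tilde\pi_n$ attains $F_n(L_{n-1})$, so

$$
F_n(L_{n-1})\ge F_{n-1}(L_{n-1})+\Phi(\tilde\pi_n).
$$

Moreover,

$$
F_n(L_n)-F_n(L_{n-1})=-n\log\langle\tilde\pi_n,e^{-\hat\ell_n/n}\rangle
\ge\langle\tilde\pi_n,\hat\ell_n\rangle-\frac{\langle\tilde\pi_n,\hat\ell_n^2\rangle}{2n}.
$$

Sum these inequalities, and use $F_0(0)=0$ and $F_N(L_N)\le\langle\pi^*,L_N\rangle+N\Phi(\pi^*)$. This gives

$$
\sum_{n=1}^N\big[\langle\tilde\pi_n-\pi^*,\hat\ell_n\rangle+\Phi(\tilde\pi_n)-\Phi(\pi^*)\big]
\le\sum_{n=1}^N\frac{\langle\tilde\pi_n,\hat\ell_n^2\rangle}{2n}.
$$

Since $\mathrm{KL}(\pi\|\pi^*)=\langle\pi-\pi^*,f\rangle+\Phi(\pi)-\Phi(\pi^*)$, the left side has the same expectation as $\sum_n\mathrm{KL}(\tilde\pi_n\|\pi^*)$. By Lemma B.1, the right side has expectation at most $\Gamma(1+\log T)$. Summing over $x$ gives $S\Gamma(1+\log T)\lesssim R$. ∎

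**Remark B.2.** Let $B\ge1$ and $\gamma=e^{-2BH}/2$. At each context, play $\tilde\pi_t$ if $\tilde\pi_t\ge\gamma U$, and play $U$ otherwise. In the second case, some $y$ has $\tilde\pi_t(y)<\gamma/K\le\pi_t^*(y)/2$. Since KL dominates squared Hellinger distance, $\mathrm{KL}(\tilde\pi_t\|\pi_t^*)\ge\gamma/(6K)$, whereas $\mathrm{KL}(U\|\pi_t^*)\le2BH$. Thus, in both cases,

$$
\mathrm{KL}(\pi_t\|\pi_t^*)\le\frac{12BHK}{\gamma}\,\mathrm{KL}(\tilde\pi_t\|\pi_t^*).
$$

The proof of (6) needs only $\pi_s\ge\gamma U$. This variant therefore has expected regret $O(B^3HSK^2e^{4BH}\log T)$ under every schedule. Logarithmic regret eventually returns, with a coefficient exponential in $BH$.

## Appendix C. Proof of Theorem 5.3

**Construction.** Let $d=H-2$, $\beta=B/2$, $\kappa=\cosh\beta$, and $n=A^{H-1}$. Give half the tokens sign $\chi(a)=1$ and the rest sign $-1$. Define

$$
\nu_\theta(a)=\frac{e^{\theta\chi(a)}}{A\cosh\theta}.
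$$

Then $|\log(A\nu_{\pm\beta})|\le B$ and $\sqrt{\nu_\beta\nu_{-\beta}}=1/(A\kappa)$.

A *stem* is a prefix of length $H-1$, consisting of a first token and $d$ middle tokens. Split the $n$ stems into $\mathcal U_+$ and $\mathcal U_-$ by the sign of the first token. Call $u\in\mathcal U_+$ *good* if each sign occurs at least $d/4$ times among its middle tokens. By Chebyshev's inequality, at most a fraction $4/d\le1/2$ of $\mathcal U_+$ is not good. The set $\mathcal G$ of good stems therefore has size at least $n/4$.

Let $M$ be the smallest odd positive integer with

$$
M^2\ge B^2+\frac{168R}{BHSn}.\tag{7}
$$

Choose $\sigma_1,\dots,\sigma_M\in\{\pm1\}$ with sum $1$. The unknown parameter is $\omega\in\{\pm1\}^{\mathcal X\times\mathcal G}$. All teachers have uniform context distributions. Their next-token distributions are uniform except as follows.

- *Early teacher* $(j,z)\in[M]\times\{\pm1\}$. After a positive first token, it draws every middle token from $\nu_{z\beta}$. It draws the last token from $\nu_{\sigma_j\omega_{x,u}\beta}$ at a good stem $u$, and from $\nu_{z\beta}$ at the other stems of $\mathcal U_+$.
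- *Late teacher* $z\in\{\pm1\}$. After a negative first token, it draws every middle token from $\nu_{z\beta}$.

There are six distinct policies, and all satisfy Assumption 5.1. The schedule is uniform over the early teachers for $t\le T_0:=\lfloor T/4\rfloor$, and uniform over the late teachers afterwards.

**The targets.** At time $t$, the early teachers have total weight $w=\min\{1,T_0/t\}$. Let $\tau=w\beta/M\le1/2$. Taking the geometric mean and summing out the last token gives

$$
\pi_t^*(u|x)\propto
\begin{cases}
\kappa^{-w(d+1)}\cosh\tau,&u\in\mathcal G,\\
\kappa^{-w(d+1)},&u\in\mathcal U_+\setminus\mathcal G,\\
\kappa^{-(1-w)d},&u\in\mathcal U_-.
\end{cases}\tag{8}
$$

These probabilities do not depend on $\omega$. At a good stem, the target's last-token distribution is $\nu_{\tau\omega_{x,u}}$.

**Good stems are rarely visited before the switch.** For $t\le T_0$ we have $w=1$. Since $\log\kappa\ge B/2-\log2\ge3B/8$ and $d\ge4H/5$, (8) implies

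$$
\pi_t^*(\mathcal U_+|x)\le\kappa^{-d}\le e^{-2\theta},\qquad\theta:=3BH/20.
$$

The Donsker–Varadhan inequality, applied to $\theta\mathbf 1_{\mathcal U_+}$, gives

$$
\theta\,\pi_t(\mathcal U_+|x)\le\mathrm{KL}\big(\pi_t(\cdot|x)\|\pi_t^*(\cdot|x)\big)+e^{-\theta}.
$$

The first $T_0$ rounds have the same law and targets as the uniform schedule on the early teachers alone. Their expected regret is thus at most $R$. As $Te^{-\theta}\le1$, the expected number of student rollouts entering $\mathcal U_+$ in these rounds is at most $(R+1)/\theta\le7R/(BH)+1$.

An early teacher reaches a good stem only by emitting at least $d/4$ middle tokens of its disfavored sign. Each such emission has probability at most $e^{-B}$. A teacher rollout therefore reaches $\mathcal G$ with probability at most

$$
2^de^{-Bd/4}\le e^{-Bd/8}\le e^{-BH/10}\le1/T.
$$

Let $N_{x,u}$ count the rounds $t\le T_0$ with context $x$ and stem $u$. For every $\omega$, we have shown

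$$
\sum_{x}\sum_{u\in\mathcal G}\mathbb E_\omega N_{x,u}\le\frac{7R}{BH}+2.\tag{9}
$$

**The parameter remains hidden.** Let $\mathbb P_\omega$ be the law of the full history, and let $\omega'$ differ from $\omega$ only at $(x,u)$. In an early round, the context, the stem, and the logits before the last position are independent of $j$. Given the past, their law does not depend on $\omega$.

The flipped coordinate matters only on a visit to $(x,u)$. The last logits then reveal $\sigma_j\omega_{x,u}$, a sign with mean $\omega_{x,u}/M$. Given these logits, the last token carries no further information. The late teachers do not depend on $\omega$. By the chain rule,

$$
\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})
=\mathbb E_\omega[N_{x,u}]\,\frac1M\log\frac{M+1}{M-1}
\le\frac{3\,\mathbb E_\omega N_{x,u}}{M^2}.
$$

Average over uniform $\omega$ and $(x,u)\in\mathcal X\times\mathcal G$. Pinsker's and Jensen's inequalities, together with (9), give

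$$
\operatorname{avg}\,\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})
\le\sqrt{\frac{6\,(7R/(BH)+2)}{M^2Sn}}\le\frac12.\tag{10}
$$

The last step uses (7) and $48/(Sn)\le B^2$.

**Good stems matter after the switch.** Fix $t\ge3T/4$, so that $1/5\le w\le1/3$. Then $w(d+1)\le(1-w)d$. By (8), good stems have the largest probability among all stems, so each has $\pi_t^*(u|x)\ge1/n$. Writing $\pi^*_{t,\omega}$ for the target under $\omega$, define

$$
e_{x,u}(\omega)=\sum_a\Big(\sqrt{\pi_t(u,a|x)}-\sqrt{\pi^*_{t,\omega}(u,a|x)}\Big)^2.
$$

Since $\mathrm{KL}(p\|q)\ge\sum(\sqrt p-\sqrt q)^2$, the regret in round $t$ is at least $S^{-1}\sum_x\sum_{u\in\mathcal G}e_{x,u}(\omega)$. For every $\pi_t$,

$$
e_{x,u}(\omega)+e_{x,u}(\omega')
\ge\frac1{2n}\sum_a\big(\sqrt{\nu_\tau(a)}-\sqrt{\nu_{-\tau}(a)}\big)^2
=\frac1n\Big(1-\frac1{\cosh\tau}\Big)\ge\frac{\tau^2}{3n}.
$$

Integrating against the common part of $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ yields

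$$
\mathbb E_\omega e_{x,u}(\omega)+\mathbb E_{\omega'}e_{x,u}(\omega')
\ge\big(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\big)\frac{\tau^2}{3n}.
$$

By (10), the expected regret in round $t$, averaged over $\omega$, is at least $|\mathcal G|\tau^2/(12n)\ge\tau^2/48$. There are at least $T/4$ such rounds, and in each $\tau\ge B/(10M)$. Finally, $M^2$ is at most four times the right side of (7). Some $\omega$ therefore has

$$
\mathbb E_\omega[\operatorname{Regret}(T)]\gtrsim\frac{TB^2}{M^2}\gtrsim T\min\Big\{1,\frac{B^3HSn}R\Big\}.
$$

Substituting $n=K/A$ completes the proof. ∎

**Remark C.1.** For batches of $m$ rollouts from one teacher, let $j$ range over $[M]^{\mathcal X\times\mathcal G}$ and use the sign $\sigma_{j(x,u)}$ at $(x,u)$. Signs at distinct pairs in one batch are then independent, and the right side of (9) is multiplied by $m$. With this larger teacher set, the same proof gives the lower bound with $m(R+BH)$ in place of $R$.

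## Appendix D. Proof of Theorem 6.1

Let $\mathcal I_0$ be the set of $k$ teachers that appear by the first retirement. We use the usual finite-class argument. Among $L$ fixed sets, the probability that some set of mass greater than $\eta$ is missed by $n$ independent samples is at most $Le^{-\eta n}$.

**Forward target.** Request $\lceil\varepsilon^{-1}\log(3I|\Pi|)\rceil$ rollouts from each teacher. Choose $\hat p_i\in\Pi$ agreeing with $p_i$ on the probabilities of these rollouts. With probability at least $2/3$, every disagreement set $\{y:\hat p_i(y)\ne p_i(y)\}$ has $p_i$-mass at most $\varepsilon$. Then $\mathrm{TV}(\hat p_i,p_i)\le\varepsilon$ for all $i$, so $I^{-1}\sum_i\hat p_i$ is within $\varepsilon$ of $\pi_{\mathrm F}^*$.

**Reverse target, upper bound.** Set

$$
\bar p=\frac1k\sum_{i\in\mathcal I_0}p_i,\qquad
\eta=(\zeta\varepsilon)^{I/k},\qquad
n=\big\lceil\eta^{-1}\log(3|\Pi|^I)\big\rceil.
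$$

Draw $n$ independent uniform indices from $\mathcal I_0$ in advance. Request the corresponding rollouts at the start of each teacher's first stage. This produces $n$ independent samples from $\bar p$ before any teacher retires. In its last stage, have each teacher $i$ score all the samples, and choose $\hat p_i\in\Pi$ agreeing with it on them. The total number of queries is $(I+1)n$.

Let $E=\{y:\hat p_i(y)\ne p_i(y)\text{ for some }i\}$. There are at most $|\Pi|^I$ possibilities for $E$, so $\bar p(E)\le\eta$ with probability at least $2/3$. On this event, Hölder's inequality and the AM–GM inequality give

$$
G(E)\le\prod_{i=1}^Ip_i(E)^{1/I}\le\prod_{i\in\mathcal I_0}p_i(E)^{1/I}\le\bar p(E)^{k/I}\le\zeta\varepsilon.
$$

Since $\hat p_i=p_i$ outside $E$, we have $\hat p_i(E)=p_i(E)$. The same bound therefore holds for $\hat G=\prod_i\hat p_i^{1/I}$.

Outside $E$, the functions $G$ and $\hat G$ coincide and have mass at least $\zeta(1-\varepsilon)$. Their normalizations thus both give $E$ probability at most $\varepsilon$ and have the same conditional law outside $E$. Hence the normalization of $\hat G$ is within $\varepsilon$ of $\pi_{\mathrm R}^*$.

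**Reverse target, lower bound.** Label the first teacher to retire as teacher 1. Let $\mathcal A=\{0,+,-\}$ and $M=\lfloor(16\zeta\varepsilon)^{-I/k}\rfloor\ge2$. Take the smallest $H$ that admits distinct stems $u_0,\dots,u_M$ of length $H-1$. Draw $(J,\omega)$ uniformly from $[M]\times\{+,-\}$, and define the teachers as follows.

- Every teacher gives probability $\zeta$ to the response $(u_0,0)$.
- Teachers in $\mathcal I_0$ spread their remaining mass evenly over the stems $u_1,\dots,u_M$. The other teachers put it on $u_J$.
- Teacher 1 ends with $\omega$ after $u_J$, and with $0$ after its other stems. Every other teacher ends with a uniform element of $\{+,-\}$ after each of $u_1,\dots,u_M$.

Unspecified conditionals are uniform. The class $\Pi$ of all these policies has at most $3M+1$ members, so $H$ and $\log|\Pi|$ are $O(\log M)$.

The geometric mean is supported on two responses:

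$$
G(u_0,0)=\zeta,\qquad
G(u_J,\omega)=(1-\zeta)M^{-k/I}2^{-(I-1)/I}\ge4\zeta\varepsilon.
$$

Thus $Z>\zeta$. For fixed $J$, the targets for the two values of $\omega$ are at total variation distance at least $4\varepsilon/(1+4\varepsilon)>2\varepsilon$. No output is within $\varepsilon$ of both.

Call a query a *hit* if it is addressed to teacher 1 and has stem $u_J$. Until teacher 1 retires, only teachers in $\mathcal I_0$ are available, and their answers do not depend on $(J,\omega)$ except at a hit. Up to the first hit, this part of the interaction can be coupled with one in which teacher 1 always ends with $0$. That interaction is independent of $J$, so $n$ queries produce a hit with probability at most $n/M$.

Without a hit, the entire transcript is independent of $\omega$ given $J$, because no other teacher depends on $\omega$. The success probability is therefore at most $1/2+n/(2M)$. Success probability $2/3$ requires

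$$
n\ge M/3\ge\tfrac16(16\zeta\varepsilon)^{-I/k}.\qquad∎
$$

**Remark D.1.** Zero probabilities are not essential. Mix every next-token distribution with a sufficiently small multiple of the uniform distribution. The argument about hits is unchanged, and the strict inequalities $Z>\zeta$ and $\mathrm{TV}>2\varepsilon$ persist by continuity. By Pinsker's inequality, the lower bound also applies to achieving reverse-KL error $2\varepsilon^2$.

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko (2018). Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*.
- R. Agarwal, N. Vieillard, Y. Zhou, P. Stanczyk, S. Ramos Garea, M. Geist, and O. Bachem (2024). On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*.
- A. Andoni, J. Błasiok, and A. Filtser (2023). Communication complexity of inner product in symmetric normed spaces. *ITCS*. arXiv:2211.13473.
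- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- X. Chen, C. Papadimitriou, and B. Peng (2022). Memory bounds for continual learning. *FOCS*.
- Q. Di, X. Li, K. Ji, C. Zhang, H. Zhao, and Q. Gu (2026). Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666.
- A. Garivier and E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- K. Ji, Q. Zhao, H. Zhao, Q. Di, and Q. Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- H. Liu, C.-Y. Wei, and J. Zimmert (2026). Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844.
- N. Michel, M. Wang, J. He, and T. Yamasaki (2026). Continual distillation of teachers from different domains. arXiv:2605.04059.
- Y. Qiu (2026). Replay for LLM continual learning with multi-teacher on-policy distillation. arXiv:2611.02746.
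- S. Shalev-Shwartz and S. Kakade (2008). Mind the duality gap: Logarithmic regret algorithms for online optimization. *NeurIPS*.
- I. Shenfeld, M. Damani, J. Hübotter, and P. Agrawal (2026). Self-distillation enables continual learning. arXiv:2601.19897.
- D. Simchi-Levi and C. Wang (2023). Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- M. Wang, H. Zhao, W. Liu, et al. (2026). Denser ≠ better: Limits of on-policy self-distillation for continual post-training. arXiv:2607.01763.
- W. Yao, Z. Dou, and Y. Liu (2026). Theoretical analysis of on-policy distillation: Generalization and Pass@k. arXiv:2612.33415.
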